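\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,cite}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Optimal Detection of Equilibrium Play in Potential Games From One Randomized Probe}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how to probe a network of $n$ agents so as to decide whether they play an equilibrium of an unknown concave potential game. We first show that probes common to all agents can always be masked: one rational agent rationalizes any behavior of the other $n-1$, however long the network is observed. We then show that if each agent's probe is drawn independently at random, a \emph{single} round suffices. In that round the agents' actions obey the random utility inequalities up to a vanishing error, with no assumption on the interaction graph. This gives the exact exponential rate of the smallest Type-II error probability over all one-round probe designs and tests with a prescribed Type-I error probability. The rate is the same as if the agents were known not to interact. With two goods the result holds for every potential, and follows from an exact product inequality for revealed preference. With more goods it holds, for generic prices and continuous noise, whenever each agent's marginal utility of income varies by a factor $o(n/\log n)$. For arbitrary potentials and any number of goods, a number of rounds independent of $n$ suffices for detection.
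\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{evealed} preference theory decides whether observed choices could have come from optimizing behavior, without a parametric model. Its extension to interacting agents is difficult because any action of one agent can be attributed to the actions of the others. Concave potential games are a natural class in which equilibrium play remains refutable~\cite{Deb09}.

Namvar Gharehshiran, Hoiles and Krishnamurthy~\cite{NHK15} treated this as a detection problem. An analyst applies a price vector, the \emph{probe}, measures the actions in noise, and tests the hypothesis of \emph{Nash rationality}. They bounded the Type-I error of a test based on Afriat-type inequalities. They then asked which probes minimize the Type-II error, and searched for a local optimum by stochastic approximation. This leaves open which departures from equilibrium can be detected, how much data is needed, and what the best design achieves. We answer these questions for large networks whose agents can be probed individually.

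\subsection{Main Ideas and Organization}

\subsubsection{Limits of common probes}
In~\cite{NHK15} all agents receive the same probe. Sec.~\ref{sec:model} shows that the action of one agent can then tell the potential which probe is in force, after which the other agents may do anything. Likewise, any $T$ individualized probe profiles fixed in advance can be masked by $T-1$ agents. These limits apply to every test.

\subsubsection{Optimal detection in one round}
Sec.~\ref{sec:test} gives each agent an independent random probe and presents the main result, Theorem~\ref{thm:main}. Suppose that under the alternative the agents respond independently to probe $j$ with law $Q_j$. Then the least Type-II error probability in one round is $e^{-nE(Q)+o(n)}$, where
\begin{equation}\label{eq:exponent}
E(Q)=\min_{P\in\cP}\max_j D(P_j\|Q_j).
\end{equation}
Here $D$ is relative entropy and $\cP$ is the set of response laws of a \emph{single} consumer with random utility. The interactions do not enter the formula.

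\subsubsection{Concentration without independence}
Changing one probe can change every agent's equilibrium action, so the usual concentration inequalities do not apply. Sec.~\ref{sec:conc} derives concentration from the existence of a potential. For two goods it proves that revealed preference bounds multiply exactly across agents. This is false in general. For more goods it proves an exponential tail bound by perturbing the game in the direction of the test statistic.

Sec.~\ref{sec:examples} gives examples. The longer proofs are in the appendices.

\subsection{Literature}

\subsubsection*{Detection of Equilibrium Play}
The single-agent test is due to Afriat~\cite{Afr67} and Varian~\cite{Var82}. Nash equilibrium alone restricts data very little~\cite{Car04,Deb09}. Deb~\cite{Deb09} derived the test for concave potential games, and its statistical versions appear in~\cite{NHK15}; see also~\cite{Kri25,SK24}. Power has been studied mainly for one consumer: by simulation~\cite{Bro87}, for Lipschitz demand under random budgets~\cite{GMT26}, and as the number of goods grows~\cite{CT26}. We know of no earlier Type-II error guarantee for a nonparametric test of concave potential games.

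\subsubsection*{Random Utility and Interference}
McFadden and Richter~\cite{MR91} characterized the choice distributions of a population of utility maximizers. Hoderlein and Stoye~\cite{HS15} solved the two-good case, and Kitamura and Stoye~\cite{KS18} developed a general statistical test. The consumers in these works do not interact. Inference from randomized experiments with unknown interference is studied in~\cite{SAH21}, where the average amount of interference is restricted. Here every agent may affect every other.

\subsubsection*{Tools}
Boodaghians and Vetta~\cite{BV15} proved that the graph of revealed preference violations for two goods is perfect. Our two-good proof combines a variant of this fact with Shannon's clique covering bound from zero-error information theory~\cite{Sha56}. Theorem~\ref{thm:cycle} uses the rank argument of~\cite{CFGLS93,Blo93}. The test statistic is Hoeffding's~\cite{Hoe65}, calibrated by reverse information projection as in~\cite{GHK24}. The max-min choice of design follows Chernoff~\cite{Che59}.

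\section{Probing a Concave Potential Game}\label{sec:model}
This section defines the detection problem and shows why the probes should be individual and random.

\subsection{Game Model}
The model has three elements.

\emph{1. Probes:} There are $n$ agents and $m$ goods. The analyst has $k$ distinct price vectors $p_1,\dots,p_k\in\RR^m$ with positive entries, called \emph{tariffs}. Let $\rho$ be the ratio of the largest to the smallest of all these entries. A \emph{profile} $b\in[k]^n$ assigns tariff $b_i$ to agent $i$, where $[k]=\{1,\dots,k\}$.

\emph{2. Actions:} Each agent has a positive budget that does not depend on the profile. We measure her action per unit of budget. With $'$ denoting transpose, tariff $j$ has budget set and budget plane
\[
B_j=\{x\in\RR^m_+:p_j'x\le1\},\quad X_j=\{x\in B_j:p_j'x=1\}.
\]

\emph{3. Observations:} If agent $i$ has tariff $j$ and takes action $x$, the analyst records $y^i=y$ with known probability $\phi(y\mid j,x)$. The records lie in a finite set $\cY$ and are independent given the tariffs and actions. This covers measurement noise followed by quantization.

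\begin{definition}\label{def:nash}
A network is \emph{Nash rational} if there is a continuous, concave, strictly increasing potential $V:\RR_+^{mn}\to\RR$ such that its response to each profile $b$ satisfies
\begin{equation}\label{eq:max}
x(b)\in\arg\max\{V(x):x^i\in B_{b_i}\text{ for all }i\}.
\end{equation}
We write $W(b)=V(x(b))$.
\end{definition}

Condition~\eqref{eq:max} is what the multi-agent Afriat inequalities of~\cite{Deb09,NHK15} test. When the concave potential is smooth, its maximizers are exactly the pure Nash equilibria~\cite{Ney97}. Since $V$ is strictly increasing, $x^i(b)\in X_{b_i}$. Ties may be broken arbitrarily, and differently in different rounds. Random potentials and random tie-breaking are covered by conditioning, provided that the potential is independent of the profile drawn.

We will often use the following consequence of~\eqref{eq:max}:
\begin{equation}\label{eq:rp}
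x^i(b)\in B_{c_i}\text{ for all }i\ \Longrightarrow\ W(c)\ge W(b).
\end{equation}
The conclusion is strict if in addition $p_{c_i}'x^i(b)<1$ for some $i$.

The null hypothesis is that the network is Nash rational. A Type-I error rejects it when it is true. A Type-II error accepts it when it is false.

\subsection{Preliminaries: Afriat's Theorem and Random Utility}
A \emph{plan} is a tuple $\xi=(\xi_j)_{j\in A}$ with $A\subseteq[k]$ and $\xi_j\in X_j$. It is \emph{full} if $A=[k]$. Draw an arc $j\to l$ when $p_l'\xi_j\le1$, and call the arc strict when $p_l'\xi_j<1$. The plan is \emph{rational} if no directed cycle contains a strict arc. This is the Generalized Axiom of Revealed Preference (GARP). We use two known facts.

\emph{Afriat's theorem}~\cite{Afr67,Var82}: A plan is rational if and only if there are numbers $u_j$ and $\lambda_j>0$ with
\begin{equation}\label{eq:afriat}
u_l-u_j\le\lambda_j(p_j'\xi_l-1),\qquad j,l\in A.
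\end{equation}
In that case $\xi_j$ maximizes $u(x)=\min_{l\in A}\{u_l+\lambda_l(p_l'x-1)\}$ over $B_j$. Maximizing $u$ over the other budget sets extends the plan to a full rational plan.

\emph{Two goods}~\cite{BM06}: If $m=2$, a plan is rational as soon as no cycle of length two contains a strict arc.

\begin{definition}
The \emph{random utility set} $\cP$ is the closed convex hull of the arrays $(\phi(\cdot\mid j,\xi_j))_{j\in[k]}$, as $\xi$ ranges over full rational plans.
\end{definition}

Fix a probability vector $\pi$ on $[k]$, and write $\pi P$ for the joint law $\pi_jP_j(y)$. For a bounded score $g(j,x)\ge0$, the best that one rational consumer can achieve is
\begin{equation}\label{eq:omega}
\omega(g)=\sup_{\xi\text{ rational}}\ \sum_{j\in A}\pi_j\,g(j,\xi_j).
\end{equation}
For a score $f(j,y)\ge0$ of the records, put $\bar f(j,x)=\sum_y\phi(y\mid j,x)f(j,y)$. Because rational plans extend,
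\begin{equation}\label{eq:support}
\omega(\bar f)=\max_{P\in\cP}\langle f,\pi P\rangle .
\end{equation}

\subsection{Common Probes and Fixed Probes Can Be Masked}
A set $S$ of agents \emph{separates} a set $\cD$ of profiles if any two profiles in $\cD$ differ at some agent of $S$. Let $\xi^\circ_j(h)=1/(m\,p_j(h))$, $h\in[m]$, be the Cobb--Douglas demand.

\begin{theorem}\label{thm:mask}
Let $S$ separate $\cD$. There is one potential $V$ with the following property. For every $b\in\cD$, every $x$ with $x^i=\xi^\circ_{b_i}$ for $i\in S$ and \emph{arbitrary} $x^i\in X_{b_i}$ for $i\notin S$ is a maximizer in~\eqref{eq:max}.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:mask}.
\end{IEEEproof}

Consider a detector that uses only profiles in $\cD$ and has Type-I error at most $\gamma$. If the agents in $S$ play $\xi^\circ$, it rejects with probability at most $\gamma$, however the other agents spend their budgets. Neither adaptivity nor the number of rounds matters.

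Any one agent separates the common profiles $(j,\dots,j)$. Any $T$ profiles are separated by at most $T-1$ agents, since we can keep adding an agent who splits a class of profiles not yet distinguished~\cite{Bon72}. The theorem also shows that Nash rationality does not force each agent's own time series to satisfy GARP, contrary to statement~4 of the multi-agent theorem in~\cite[Sec.~V-B]{NHK15}.

\section{Detection With Randomized Probes}\label{sec:test}
This section presents the detector and states its optimality.

\subsection{Statistical Test}
Algorithm~\ref{alg:test} assigns the tariffs independently and measures how far the resulting cross-section is from the random utility set.

\begin{algorithm}[t]
\caption{One-Round Test for Nash Rationality}\label{alg:test}
\textbf{Input:} A probability vector $\pi$ and a threshold $\tau>0$.

\textbf{Step 1:} Draw $J_1,\dots,J_n$ independently from $\pi$ and apply the profile $J$.

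\textbf{Step 2:} Form the empirical law $\hat R$ of the pairs $(J_i,y^i)$.

\textbf{Step 3:} Reject Nash rationality if
\[
d(\hat R):=\min_{P\in\cP}D(\hat R\,\|\,\pi P)\ \ge\ \tau .
\]
\end{algorithm}

For more than two goods we use the following two conditions.

\begin{definition}\label{def:regular}
A Nash rational network is \emph{$L$-regular} if there are scales $a_i>0$ and multipliers $\lambda_i(b)\in[a_i,La_i]$ such that, for all profiles $b$ and $c$,
\begin{equation}\label{eq:regular}
W(c)-W(b)\le\sum_{i=1}^n\lambda_i(b)\big(p_{b_i}'x^i(c)-1\big).
\end{equation}
\end{definition}

These are the multi-agent Afriat inequalities, and $\lambda_i$ is agent $i$'s marginal utility of income. The scales $a_i$ are unknown and may differ arbitrarily across agents.

For example, suppose that $V$ is differentiable and that for each $i$ the entries of $\nabla_iV$ stay within a factor $L_0$ of one another over all equilibria. The optimality conditions give $\nabla_iV\le\lambda_ip_{b_i}$ with $\lambda_i=(\nabla_iV)'x^i(b)$. Concavity then gives~\eqref{eq:regular} with $L=\rho L_0$. The same argument with supergradients shows that the potential in Theorem~\ref{thm:mask} is $\rho^2$-regular. So regularity does not prevent masking.

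\begin{definition}
The tariffs are \emph{generic} if, for every $x\in\RR_+^m$, the vectors $p_j$ with $p_j'x=1$ are linearly independent when restricted to the support of $x$.
\end{definition}

Almost all tariffs are generic. Indeed, on a support of size $h$, almost surely any $h$ or fewer restricted vectors are independent, and no $h+1$ of the equations have a common solution.

\subsection{Optimal Type-II Error}
Under the alternative, the records are independent given the profile, and $y^i$ has law $Q_{b_i}$. A \emph{one-round detector} draws a profile from any distribution on $[k]^n$ and applies any test, possibly randomized, to the profile and the records. Let $\cN_n$ be a class of Nash rational networks of $n$ agents. Let $\beta_n$ be the infimum of the Type-II error probability over one-round detectors whose Type-I error probability is at most $\gamma$ throughout $\cN_n$.

\begin{theorem}\label{thm:main}
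Fix $\gamma\in(0,1)$ and an alternative $Q$ with positive entries. Assume one of the following.

(a) $m=2$, and $\cN_n$ consists of all Nash rational networks.

(b) $m$ is arbitrary, the tariffs are generic, and $\phi$ is continuous in $x$. The class $\cN_n$ consists of all $L_n$-regular networks, where $L_n\to\infty$ and $L_n=o(n/\log n)$.

Then
\[
\lim_{n\to\infty}-\frac1n\log\beta_n=\min_{P\in\cP}\max_{j\in[k]}D(P_j\|Q_j).
\]
Algorithm~\ref{alg:test} attains this limit, with suitable thresholds $\tau_n\to0$, for any
\begin{equation}\label{eq:design}
\pi^*\in\arg\max_\pi\ \min_{P\in\cP}\sum_j\pi_jD(P_j\|Q_j).
\end{equation}
In case (a) one may take
\begin{equation}\label{eq:tau}
\tau_n=\frac{k|\cY|\log(n+1)+\log(1/\gamma)}{n},
\end{equation}
and the Type-I error probability is then at most $\gamma$ for every $n$ and every $\pi$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}, which uses the results of Sec.~\ref{sec:conc}.
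\end{IEEEproof}

\subsection{Discussion and Intuition}

\paragraph{Rejecting from one observation}
A single observation always satisfies the Afriat inequalities, because a potential can be fitted to it afterwards. The test uses the fact that the true potential was fixed before the profile was drawn.

\paragraph{What can be detected}
The exponent is positive exactly when $Q\notin\cP$. Any $\pi$ with positive entries detects all such $Q$ with exponentially small error, so $Q$ is needed only to optimize the design. Laws in $\cP$ are reproduced arbitrarily well by non-interacting rational agents, and telling them apart from the null requires repeated observations.

\paragraph{Interaction costs nothing}
The converse in Theorem~\ref{thm:main} uses only potentials of the form $\sum_iu^i(x^i)$. Enlarging the null hypothesis from these to all of $\cN_n$ leaves the exponent unchanged.

\paragraph{Probe design}
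Problem~\eqref{eq:design} maximizes a concave function on a simplex whose dimension does not depend on $n$. Every local optimum is therefore global.

\section{Emergence of Random Utility in One Round}\label{sec:conc}
This section contains the inequalities behind Theorem~\ref{thm:main}. Throughout, the network is Nash rational, $J_1,\dots,J_n$ are independent with law $\pi$, and $x^i=x^i(J)$.

\subsection{One Agent at a Time}

\begin{lemma}\label{lem:line}
For every $i$ and every bounded $g\ge0$, we have $\EE\,g(J_i,x^i)\le\omega(g)$.
\end{lemma}
\begin{IEEEproof}
Fix the tariffs $b_{-i}$ of the other agents, and let $\xi_j=x^i(j,b_{-i})$. By~\eqref{eq:rp}, $W(\cdot,b_{-i})$ is nondecreasing along the arcs of $\xi$ and increasing along its strict arcs. Hence $\xi$ is rational. Now average over $b_{-i}$.
\end{IEEEproof}

This already gives detection in a number of rounds independent of $n$, for every $m$ and every potential. Let $Q\notin\cP$ and let $\pi$ have positive entries. By separation and~\eqref{eq:support}, there are a score $f$ with values in $[0,1]$ and an $\epsilon>0$ with $\langle f,\pi Q\rangle\ge\omega(\bar f)+2\epsilon$. Draw $T$ independent profiles, and reject if the average of $f$ over agents and rounds is at least $\omega(\bar f)+\epsilon$. Under the null, each round's average has conditional mean at most $\omega(\bar f)$. The Azuma--Hoeffding inequality bounds the Type-I error by $e^{-2T\epsilon^2}$. Hoeffding's inequality in each round bounds the Type-II error by $Te^{-2n\epsilon^2}$.

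Lemma~\ref{lem:line} gives no concentration within a round. With two equally likely tariffs and $\omega(g)=1/2$, it would allow all agents to score $1$ when $\sum_iJ_i$ is even and $0$ otherwise. The next three theorems exclude such coordination.

\subsection{Two Goods: A Product Inequality}

\begin{theorem}\label{thm:product}
Let $m=2$. For all bounded $g_1,\dots,g_n\ge0$,
\begin{equation}\label{eq:product}
\EE\prod_{i=1}^ng_i(J_i,x^i)\le\prod_{i=1}^n\omega(g_i).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:product}.
\end{IEEEproof}

Non-interacting agents approach the right side, so the bound is exact. Taking $g_i=e^{\theta f}$ shows that the worst-case Chernoff bounds for independent rational consumers hold, with the same constants, in every potential game. The proof does not use concavity of $V$.

\subsection{Any Number of Goods}
Inequality~\eqref{eq:product} can fail with more goods (Sec.~\ref{sec:pentagon}). It survives for the scores that test a single revealed preference cycle.

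\begin{theorem}\label{thm:cycle}
Let $k\ge2$, let $\pi$ be uniform, and index the tariffs modulo $k$. Call agent $i$ \emph{flagged} if $p_{J_i+1}'x^i<1$. For every $m$ and every set $S$ of agents,
\[
\PP(\text{all agents in $S$ are flagged})\le(1-1/k)^{|S|}.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:cycle}.
\end{IEEEproof}

To treat all scores, fix $\kappa\in(0,1)$. Call a plan \emph{$\kappa$-acyclic} if its arcs $j\to l$ with $p_l'\xi_j<1-\kappa$ form no cycle. Define $\omega_\kappa$ by~\eqref{eq:omega} with the supremum taken over $\kappa$-acyclic plans. Lemma~\ref{lem:kappa} shows that $\omega_\kappa(g)\to\omega(g)$ as $\kappa\to0$ for generic tariffs and continuous $g$.

\begin{theorem}\label{thm:tail}
Let $m$ be arbitrary and let the network be $L$-regular. Put $\Lambda=\rho L/\kappa$ and $H=\lceil\log_2(2\Lambda n^2)\rceil$. For every score $g$ with values in $[0,1]$ and every $\epsilon\in(0,1]$,
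\[
\PP\Big(\sum_{i=1}^ng(J_i,x^i)\ge n(\omega_\kappa(g)+\epsilon)+1\Big)\le e^{-n\epsilon^2/(64\Lambda H)}.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:tail}.
\end{IEEEproof}

The total score may jump by order $n$ when one tariff changes. The proof replaces it by a stable quantity: the gain in the value of an auxiliary game when the score is added to its potential. The agents in that game still choose acyclically, which limits how fast the gain can grow.

\section{Examples}\label{sec:examples}

\subsection{Time-of-Use Tariffs in an Energy Market}
As in the energy example of~\cite{NHK15}, let the two goods be consumption in the two halves of a day. Assign $p_1=(1,2)'$ and $p_2=(2,1)'$ by fair coin flips. Record $y^i=1$ if agent $i$ spends more than two thirds of her budget in the expensive period, and $y^i=0$ otherwise. Thus $y^i=1$ exactly when her bundle costs less under the other tariff. A rational plan does this under at most one tariff, so
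\[
\cP=\{P:P_1(1)+P_2(1)\le1\}.
\]
For $\theta\ge0$, Theorem~\ref{thm:product} gives $\EE\,e^{\theta\sum_iy^i}\le((1+e^\theta)/2)^n$. Hence in every potential game
\[
\PP\Big(\frac1n\sum_iy^i\ge\frac12+\epsilon\Big)\le e^{-2n\epsilon^2}.
\]
If instead each $y^i$ independently equals $1$ with probability $q\in(1/2,1)$, the optimal exponent is $-\frac12\log(4q(1-q))$.

With $n=1000$ and rejection at a frequency of $0.539$, one day of data has Type-I error below $0.05$. Its Type-II error at $q=0.6$ is below $6\times10^{-4}$. Under common tariffs, adding one Cobb--Douglas consumer to this population makes it undetectable over any number of days.

\subsection{Failure of the Product Inequality With Five Goods}\label{sec:pentagon}
Let $m=k=5$ with indices modulo $5$, and let $\pi$ be uniform. Set $p_j(j)=1$, $p_j(j\pm1)=1/2$ and $p_j(j\pm2)=2$. Let $g(j,x)$ equal $1$ if $x$ is the unit vector $e_j$, and $0$ otherwise. No rational plan has both $\xi_j=e_j$ and $\xi_{j+1}=e_{j+1}$, so $\omega(g)\le2/5$.

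Take two agents with potential
\[
V(x^1,x^2)=\min_l\,\big(p_l'x^1+p_{2l}'x^2\big).
\]
Under the profile $(j,2j)$, every feasible point has $V\le2$. At $(e_j,e_{2j})$, the term $l=j$ equals $2$ and the others equal $5/2$, so this point is a maximizer. With this selection both agents score with probability at least $1/5>(2/5)^2$. This is Shannon's pentagon code~\cite{Sha56}, realized as a concave potential game.

\section{Summary}
Common probes cannot distinguish equilibrium play from arbitrary behavior accompanied by one rational agent. Independent random probes reduce the detection of equilibrium play to a random utility test on a single cross-section. The optimal one-round design is given by~\eqref{eq:design}, and its Type-II error exponent by~\eqref{eq:exponent}.

For two goods no regularity condition is needed. For three or more goods, we have not determined whether the regularity condition in Theorem~\ref{thm:main}(b) can be removed. Without it, we have shown that each cycle can be tested in one round, and that every $Q\notin\cP$ is detected in a number of rounds independent of $n$.

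\appendices

\section{Proof of Theorem~\ref{thm:mask}}\label{app:mask}
Let $u(x)=\frac1m\sum_h\log x(h)$, so that $\nabla u(\xi^\circ_j)=p_j$. The tangent plane of $u$ at $\xi^\circ_j$ is $t_j(x)=u(\xi^\circ_j)+p_j'x-1$. By strict concavity there is $\delta>0$ with $t_l(\xi^\circ_j)\ge t_j(\xi^\circ_j)+\delta$ for all $l\ne j$. For $c\in\cD$ put
\[
V_c(x)=\frac n\delta\sum_{i\in S}t_{c_i}(x^i)+\sum_{i\notin S}(p_{c_i}'x^i-1),
\]
and let $V=\min_{c\in\cD}V_c$. This function is continuous, concave and strictly increasing.

Let $b$ and $x$ be as in the theorem, and let $c\in\cD$ with $c\ne b$. Since $c$ differs from $b$ on $S$, the first term of $V_c(x)$ exceeds that of $V_b(x)$ by at least $n$. The second term is zero for $b$ and at least $-n$ for $c$. Hence $V(x)=V_b(x)$. Because $x$ exhausts every budget, each $z$ feasible under $b$ satisfies $V(z)\le V_b(z)\le V_b(x)=V(x)$.\hfill$\blacksquare$

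\section{Proof of Theorem~\ref{thm:product}}\label{app:product}
Let $\Omega$ be the finite set of pairs $(b_i,x^i(b))$, over all agents and profiles. Define
\[
(j,x)\prec(l,z)\iff x(1)<z(1),\ x\in B_l,\ z\in B_j .
\]

\subsubsection*{Step 1} \emph{The relation $\prec$ is a strict partial order.}
It is irreflexive. For transitivity, take three elements, each related to the next, with first coordinates $s_1<s_2<s_3$. Write their budget lines as graphs of affine functions $\ell_1,\ell_2,\ell_3$ of the first coordinate.

The function $\ell_2-\ell_1$ is nonnegative at $s_1$ and nonpositive at $s_2$, hence nonpositive at $s_3$. The function $\ell_3-\ell_2$ is nonnegative at $s_2$ and nonpositive at $s_3$, hence nonnegative at $s_1$. So $\ell_3-\ell_1$ is nonnegative at $s_1$ and nonpositive at $s_3$. This says that the first element is related to the third.

\subsubsection*{Step 2} \emph{Every antichain is a rational plan.}
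Let $(j,x),(l,z)\in\Omega$ with $x\in B_l$, $z\in B_j$ and $x\ne z$. Then $x(1)\ne z(1)$, since otherwise the bundle with the larger second coordinate would be unaffordable under the other tariff. So the two elements are comparable. An antichain therefore has at most one bundle per tariff, and has no cycle of length two with a strict arc. By the two-good fact of Sec.~\ref{sec:model}, it is rational.

\subsubsection*{Step 3} \emph{A product of chains contains at most one outcome.}
Let $C_1,\dots,C_n$ be chains. Suppose that profiles $b\ne c$ have $(b_i,x^i(b))\in C_i$ and $(c_i,x^i(c))\in C_i$ for every $i$. Then $x(b)$ is feasible under $c$, and $x(c)$ is feasible under $b$. By~\eqref{eq:rp}, $W(b)=W(c)$, and no budget is slack in either comparison.

Choose $i$ with $b_i\ne c_i$. The two elements of $C_i$ are distinct and comparable, so $x^i(b)\ne x^i(c)$. Both bundles lie on both $X_{b_i}$ and $X_{c_i}$. This is impossible for distinct lines.

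\subsubsection*{Step 4} \emph{Covering by chains.}
We use the weighted form of Dilworth's theorem~\cite{Dil50}, \cite[Ch.~14]{Sch03}. If a finite poset has nonnegative weights $w$, there are numbers $\mu(C)\ge0$ indexed by chains such that $\sum_{C\ni v}\mu(C)\ge w(v)$ for every element $v$, and $\sum_C\mu(C)$ is the largest weight of an antichain.

Apply this to the weights $\pi_jg_i(j,x)$ on $\Omega$, and call the result $\mu_i$. Step~2 gives $\sum_C\mu_i(C)\le\omega(g_i)$. The left side of~\eqref{eq:product} is at most
\[
\sum_b\prod_i\ \sum_{C\ni(b_i,x^i(b))}\mu_i(C)
\le\sum_{C_1,\dots,C_n}\prod_i\mu_i(C_i),
\]
where the inequality is Step~3. The last expression is at most $\prod_i\omega(g_i)$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:cycle}}\label{app:cycle}
Fix the tariffs outside $S$, and let $\mathcal F\subseteq[k]^S$ be the set of profiles at which all of $S$ is flagged. With $e_j$ the unit vectors of $\RR^k$, assign to $b\in\mathcal F$ the tensor
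\[
t_b=\bigotimes_{i\in S}(e_{b_i}-e_{b_i+1}).
\]
Its entry at $b$ is $1$. Every other nonzero entry is at a profile $c$ obtained by advancing some of the tariffs by one. By the strict form of~\eqref{eq:rp}, such a profile has $W(c)>W(b)$.

Order $\mathcal F$ by $W$. The matrix $(t_b(c))_{b,c\in\mathcal F}$ is then triangular with unit diagonal, so the $t_b$ are linearly independent. They all lie in the $|S|$-th tensor power of the sum-zero hyperplane of $\RR^k$. Hence $|\mathcal F|\le(k-1)^{|S|}$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:tail}}\label{app:tail}
Write $v=\omega_\kappa(g)\le1$, and $g_i(r)=g(r_i,x^i(r))$ for a profile $r$. The proof has three steps.

\subsubsection*{Step 1} \emph{Discrete costs.}
Define
\[
\psi_i(j,r)=\begin{cases}
0,& j=r_i,\\
-1,& p_j'x^i(r)<1-\kappa,\\
\Lambda,&\text{otherwise.}
\end{cases}
\]
The first two cases are disjoint because $p_{r_i}'x^i(r)=1$. Since $p_j'x^i(r)\le\rho$, inequality~\eqref{eq:regular} implies, for all profiles $r$ and $s$,
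\begin{equation}\label{eq:cost}
\frac{W(s)-W(r)}{\kappa}\le\sum_ia_i\,\psi_i(r_i,s).
\end{equation}

\subsubsection*{Step 2} \emph{Agents of comparable scale.}

\begin{lemma}\label{lem:core}
Let $G$ be a set of agents, and let $\cR$ be a set of profiles that contains an extension of each $b\in[k]^G$. Suppose that $\alpha_i\in[1,2]$, $\delta\ge0$ and $w:\cR\to\RR$ satisfy
\begin{equation}\label{eq:corehyp}
w(s)-w(r)\le\sum_{i\in G}\alpha_i\psi_i(r_i,s)+\delta,\qquad r,s\in\cR .
\end{equation}
Let $M(b)=\max\{\sum_{i\in G}g_i(r):r\in\cR,\ r_G=b\}$. Then, for $0\le\theta\le1/(8\Lambda)$,
\[
\log\EE\,e^{\theta M(J_G)}\le|G|(\theta v+16\Lambda\theta^2)+\theta\delta .
\]
\end{lemma}

\begin{IEEEproof}
For $\sigma\in[0,1]$ and $b\in[k]^G$, define
\begin{align*}
h_i^\sigma(j,r)&=\sigma g_i(r)\mathbf 1\{j=r_i\}-\alpha_i\psi_i(j,r),\\
F_\sigma(b)&=\max_{r\in\cR}\Big\{w(r)+\sum_{i\in G}h_i^\sigma(b_i,r)\Big\},
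\end{align*}
and let $\Delta_\sigma=F_\sigma-F_0$. We establish three properties.

\emph{(i) $\Delta_1\ge M-\delta$.} If $r_G=b$, then~\eqref{eq:corehyp} gives $F_0(b)\le w(r)+\delta$. Using $r$ itself in the maximum gives $F_1(b)\ge w(r)+\sum_{i\in G}g_i(r)$.

\emph{(ii) Stability.} Each $h_i^\sigma$ takes values in $[-2\Lambda,2]$, and $\Lambda\ge1$. Changing one coordinate of $b$ thus changes $F_\sigma$ by at most $4\Lambda$, and $\Delta_\sigma$ by at most $8\Lambda$. Let $\nu_\sigma$ be the probability law on $[k]^G$ proportional to $e^{\theta\Delta_\sigma(b)}\prod_i\pi_{b_i}$. It follows that
\begin{equation}\label{eq:tilt}
\nu_\sigma(b_i=j\mid b_{-i})\le e^{8\Lambda\theta}\pi_j .
\end{equation}

\emph{(iii) Acyclicity.} Fix $\sigma<1$, and choose a maximizer $r(b)$ in $F_\sigma(b)$ for each $b$. Put
\[
q_i(b)=g_i(r(b))\,\mathbf 1\{r(b)_i=b_i\}.
\]
Fix $i$ and $b_{-i}$, and write $r^j=r(j,b_{-i})$. Let $A=\{j:r^j_i=j\}$, and let $\xi_j=x^i(r^j)\in X_j$ for $j\in A$.

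Suppose that $j,l\in A$ and $p_l'\xi_j<1-\kappa$. Use $r^j$ as a candidate in $F_\sigma(l,b_{-i})$. Only the $i$-th summand changes, from at most $\sigma<1$ to $\alpha_i\ge1$. Hence $F_\sigma(l,b_{-i})>F_\sigma(j,b_{-i})$. The plan $\xi$ is therefore $\kappa$-acyclic, and
\begin{equation}\label{eq:linebound}
\sum_j\pi_j\,q_i(j,b_{-i})=\sum_{j\in A}\pi_j\,g(j,\xi_j)\le v .
\end{equation}

We now combine these properties. Each $F_\sigma(b)$ is a maximum of finitely many affine functions of $\sigma$. Outside a finite set of values of $\sigma$, its derivative is $\sum_{i\in G}q_i(b)$ for every $b$. At such $\sigma$, \eqref{eq:tilt} and~\eqref{eq:linebound} give
\[
\frac{d}{d\sigma}\log\EE\,e^{\theta\Delta_\sigma(J_G)}
=\theta\sum_{i\in G}\EE_{\nu_\sigma}q_i
\le\theta|G|\,v\,e^{8\Lambda\theta}.
\]
Integrate over $[0,1]$, using $\Delta_0=0$, and apply~(i). Finally, $ve^{8\Lambda\theta}\le v+16\Lambda\theta$, because $v\le1$ and $8\Lambda\theta\le1$.
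\end{IEEEproof}

\subsubsection*{Step 3} \emph{Arbitrary scales.}
Divide the agents into classes $G_h=\{i:2^h\le a_i<2^{h+1}\}$, $h\in\mathbb Z$. Group the classes by the residue of $h$ modulo $H$. Let $\cA$ be the union of the classes with one residue, and condition on the tariffs outside $\cA$.

Consider a nonempty class $G_h\subseteq\cA$, and condition also on the tariffs of the higher classes in $\cA$. Let $\cR$ be the set of all profiles consistent with this conditioning. Put $w=W/(\kappa2^h)$ and $\alpha_i=a_i/2^h$, and divide~\eqref{eq:cost} by $2^h$. For $r,s\in\cR$, the conditioned agents contribute zero. Each agent in a lower class of $\cA$ has $a_i/2^h<2^{1-H}$. These agents together contribute at most $n\Lambda2^{1-H}\le1/n$. So~\eqref{eq:corehyp} holds for $G=G_h$ with $\delta=1/n$.

Let $M_h$ be the variable $M$ of Lemma~\ref{lem:core} for this class. It is at least $\sum_{i\in G_h}g_i(J)$, and it does not depend on the tariffs of the lower classes in $\cA$. We may therefore integrate $\prod_he^{\theta M_h}$ one class at a time, starting with the lowest. There are at most $|\cA|$ nonempty classes, so
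\[
\log\EE\,e^{\theta\sum_{i\in\cA}g_i(J)}\le|\cA|\big(\theta v+16\Lambda\theta^2+\theta/n\big).
\]
H\"older's inequality over the $H$ residues gives
\[
\log\EE\,e^{(\theta/H)\sum_ig_i(J)}\le\frac{n\theta v+16n\Lambda\theta^2+\theta}{H}.
\]
By Markov's inequality, the probability in the theorem is at most $\exp\{n(16\Lambda\theta^2-\theta\epsilon)/H\}$. Take $\theta=\epsilon/(32\Lambda)$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{lemma}\label{lem:kappa}
If the tariffs are generic and $g\ge0$ is continuous in $x$, then $\omega_\kappa(g)\to\omega(g)$ as $\kappa\to0$.
\end{lemma}
\begin{IEEEproof}
Rational plans are $\kappa$-acyclic, so $\omega_\kappa\ge\omega$. Also $\omega_\kappa$ is monotone in $\kappa$. By compactness, some sequence of nearly optimal plans with $\kappa\to0$ has a common domain $A$ and converges to a plan $\xi$ of value $\lim_{\kappa\to0}\omega_\kappa(g)$. The strict arcs of $\xi$ form no cycle, since such a cycle would violate $\kappa$-acyclicity far along the sequence.

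Order $A$ so that all strict arcs point forward. Then $p_l'\xi_j\ge1$ whenever $l$ precedes $j$. By genericity there is a vector $z_j$, supported in the support of $\xi_j$, with $p_j'z_j=0$ and with $p_l'z_j=1$ for every $l\ne j$ such that $p_l'\xi_j=1$. For small $t>0$, the bundle $\xi_j+tz_j$ lies in $X_j$ and is unaffordable under every preceding tariff. The perturbed plan has no backward arcs, so it is rational. Let $t\to0$.
\end{IEEEproof}

Let $\Sigma$ be the set of pairs $(j,y)$ with $\pi_j\phi(y\mid j,x)>0$ for some $x\in X_j$. Every $\pi P$ with $P\in\cP$ is supported in $\Sigma$. A single bundle is a rational plan and extends to a full one. By averaging, there is therefore $P^\circ\in\cP$ such that $\pi P^\circ$ has support exactly $\Sigma$. Under the null, $\hat R$ is almost surely supported in $\Sigma$, so $d(\hat R)$ is finite. The number of possible values of $\hat R$ is at most $(n+1)^{k|\cY|}$.

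\subsubsection*{Step 1} \emph{Type-I error in case (a).}
Fix a possible value $R$ of $\hat R$, and let $P^*$ attain $d(R)$. Put $f=R/(\pi P^*)$ on the support of $R$, and $f=0$ elsewhere. First-order optimality of $P^*$ on the convex set $\cP$ gives $\langle f,\pi P\rangle\le1$ for all $P\in\cP$. By~\eqref{eq:support}, $\omega(\bar f)\le1$. The records are conditionally independent, so Theorem~\ref{thm:product} gives
\[
\EE\prod_if(J_i,y^i)=\EE\prod_i\bar f(J_i,x^i)\le1 .
\]
On the event $\hat R=R$, the first product equals $e^{nd(R)}$. Hence $\PP(\hat R=R)\le e^{-nd(R)}$. Summing over the values with $d(R)\ge\tau_n$, where $\tau_n$ is given by~\eqref{eq:tau}, bounds the Type-I error by $\gamma$.

\subsubsection*{Step 2} \emph{Type-I error in case (b).}
Fix $\tau>0$, and choose $t\in(0,1)$ with $-\log(1-t)<\tau$. The function
\[
(R,P)\mapsto D\big(R\,\|\,(1-t)\pi P+t\pi P^\circ\big)
\]
is uniformly continuous for $R$ supported in $\Sigma$ and $P\in\cP$. It is at least $d(R)$, and it is at most $-\log(1-t)$ when $R=\pi P$. So there is $\eta\in(0,1)$ such that rejection forces the total variation distance from $\hat R$ to $\pi\cP$ to be at least $6\eta$.

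By the minimax theorem and~\eqref{eq:support}, this distance is the maximum of $\langle f,\hat R\rangle-\omega(\bar f)$ over $f:[k]\times\cY\to[0,1]$. Take a finite $\eta$-net of these $f$ in the supremum norm. Rejection implies that some $f$ in the net has
\begin{equation}\label{eq:net}
\langle f,\hat R\rangle\ge\omega(\bar f)+4\eta .
\end{equation}
By Lemma~\ref{lem:kappa}, choose $\kappa$ so that $\omega_\kappa(\bar f)\le\omega(\bar f)+\eta$ for every $f$ in the net.

Let $n\ge1/\eta$. Theorem~\ref{thm:tail} shows that $\frac1n\sum_i\bar f(J_i,x^i)<\omega(\bar f)+3\eta$, except with probability at most $e^{-n\eta^2/(64\Lambda H)}$. Given the tariffs and actions, Hoeffding's inequality shows that $\langle f,\hat R\rangle$ exceeds this average by $\eta$ or more with probability at most $e^{-2n\eta^2}$. Since $\Lambda H=o(n)$, the probability of~\eqref{eq:net} tends to zero uniformly over $\cN_n$, and so does the Type-I error.

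This holds for each fixed $\tau$. We can thus choose $\tau_n\to0$ slowly enough that the Type-I error is at most $\gamma$ for all large $n$.

\subsubsection*{Step 3} \emph{Type-II error.}
Under the alternative, the pairs $(J_i,y^i)$ are independent with law $\pi Q$. The method of types bounds the probability of acceptance by
\[
(n+1)^{k|\cY|}\exp\Big\{-n\inf_{d(R)<\tau_n}D(R\|\pi Q)\Big\}.
\]
Each $R$ in this infimum is supported on tariffs with $\pi_j>0$. By Pinsker's inequality, it is within total variation $\sqrt{\tau_n/2}$ of $\pi\cP$. Because $Q$ is positive, $D(\cdot\|\pi Q)$ is uniformly continuous on laws with that support. The infimum therefore tends to
\[
\min_{P\in\cP}\sum_j\pi_jD(P_j\|Q_j).
\]
The sum is linear in $\pi$, and continuous and convex in $P$. By the minimax theorem, this minimum equals $E(Q)$ at $\pi=\pi^*$.

\subsubsection*{Step 4} \emph{Converse.}
Let $P$ come from a finite mixture of full rational plans, and put $e_P=\max_jD(P_j\|Q_j)$. Let each agent independently draw a plan from the mixture and follow it. Every realization is Nash rational, with $V$ the sum of the agents' Afriat utilities. Summing~\eqref{eq:afriat} over the agents shows that it is $L$-regular for an $L$ that depends only on the mixture. In both cases it thus belongs to $\cN_n$ for large $n$. Any admissible detector accepts this random network with probability at least $1-\gamma$.

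Whatever the law of the profile $J$, the log-likelihood ratio of this random network to the alternative is
\[
Z=\sum_i\log\frac{P_{J_i}(y^i)}{Q_{J_i}(y^i)} .
\]
Under the random network and given $J$, the terms are independent. Their sum has mean at most $ne_P$ and variance $O(n)$, uniformly in $J$. For any $\eta>0$, Chebyshev's inequality gives $Z\le n(e_P+\eta)$ with probability $1-o(1)$. Changing measure on this event yields
\[
\beta_n\ge(1-\gamma-o(1))\,e^{-n(e_P+\eta)} .
\]
Finite mixtures are dense in $\cP$, and $e_P$ is continuous in $P$. Hence $\limsup_n-\frac1n\log\beta_n\le E(Q)$, which matches Steps 1--3.\hfill$\blacksquare$

\end{document}
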